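\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem*{assD}{Assumption $\mathcal D$}
\newtheorem*{assE}{Assumption $\mathcal E$}
\newtheorem*{assV}{Assumption $\mathcal V$}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\newcommand{\prob}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal W}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\bD}{\bm D}
\newcommand{\bN}{\bm N}
\newcommand{\bZ}{\bm Z}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bdelta}{\bm\delta}
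\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bDelta}{\bm\Delta}

\title{Changepoint in Linear Relations: A Variational Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear relation whose input and output are both observed with errors can be tested for a changepoint through the smallest singular values of partial data matrices. Pe\v{s}ta (2019) derived the null limits of two self-normalized statistics of this kind from the asymptotic theory of total least squares. A short proof that needs none of this theory is given. Completing one square shows that the squared singular values are uniformly close to partial sums of squared residuals, to which a scalar invariance principle applies. One hypothesis has to be corrected. For errors with moments of order $4+\omega$ and mixing rate $n^{-1-\varpi}$, the theorem was stated under $\omega\varpi>2$. It is proved here for every pair with $\omega\varpi>4$ and refuted for every other pair. Two further hypotheses are dropped. The same method shows that the tests are consistent exactly when the change is of larger order than $n^{-1/4}$.
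\end{abstract}

\section{Introduction and main aims}
When both sides of a linear relation carry measurement errors, the lack of fit on a stretch of data is measured by the \emph{smallest eigenvalue} of a Gram matrix. \citet{P2019} compared these eigenvalues over initial and final stretches to test for a \emph{changepoint}, with a self-normalization in the manner of \citet{SZ2010} and \citet{PW2018}. His main theorem (Theorem~4.1 there) states that the two resulting statistics have pivotal null limits. It rests on a \emph{spectral weak invariance principle} (SWIP, Proposition~3.1 there).\footnote{All numbering and comments refer to the arXiv text. The later article \citet{P2021} was not consulted.}

The original proof passes through the total least squares estimator. It uses the singular vector identities of \citet{G1981}, the strong consistency and the $\sqrt n$-rate of the estimator \citep{P2011,P2013}, a strong law and an invariance principle for mixing sequences, and a lemma of \citet{PW2018}. The estimator is analyzed at a fixed sampling fraction, although the statistics involve all fractions at once, including stretches too short for any estimator to be accurate.

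Our \emph{main aim} is a proof in which no estimator and no sample eigenvector appears. The eigenvalue is the minimum of a quadratic form. Inserting the true parameter bounds it from above, and completing a square bounds it from below. Both bounds hold on every stretch, so uniformity comes with them. From the theory of mixing we quote only a covariance inequality and a scalar invariance principle. The whole proof is Appendix~\ref{app:null}.

The theorem \emph{cannot be proved exactly as printed}, because its condition $\omega\varpi>2$ on moments and mixing is too weak. We prove it for $\omega\varpi>4$ and give a counterexample whenever $\omega\varpi\le4$. It is thus obtained for all exponents for which it is true. For independent, $m$-dependent, or geometrically mixing errors the correction is immaterial, since $\varpi$ is then arbitrary.

The ingredients have precedents. Lemma~\ref{lem:res} is a variant of the quadratic residual bounds of matrix analysis, see \citet{M1998} and \citet{LL2005}. Partial-sample eigenvalues of covariance matrices and operators were linearized for changepoint purposes by \citet{KTU2018}, \citet{ARS2018}, and \citet{DK2021}. Lemma~\ref{lem:max} is known, cf.\ \citet{R1995}; we reproduce the argument in the style of Garsia used by \citet{DR2000}. That mixing conditions of this type are sharp for partial sums, even with linearly growing variance, was shown by \citet{H1984} and \citet{B1985}. Our counterexample carries this phenomenon over to the self-normalized statistics.

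\subsection{Outline}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:swip} states the key inequality and the SWIP. The main theorem and its counterpart under alternatives follow in Section~\ref{sec:tests}, and Section~\ref{sec:sharp} explains why the corrections are unavoidable. All proofs are collected in Appendix~\ref{app}.

\section{Changepoint in errors-in-variables}\label{sec:model}
One observes $\bD:=[\bm X,\bm Y]\in\mathbb R^{n\times(p+1)}$, where
\begin{equation}\label{M}\tag{$\mathcal M$}
\bm X=\bZ+\bm\Theta
\end{equation}
and the unknown non-random design $\bZ\in\mathbb R^{n\times p}$ may depend on $n$. The \emph{null hypothesis} is
\begin{equation}\label{H0}\tag{$\mathcal H_0$}
\bm Y=\bZ\bbeta+\bm\eps
\end{equation}
with a fixed $\bbeta\in\mathbb R^p$. Under the \emph{alternative}, the parameter moves by $\bdelta\equiv\bdelta(n)\ne\bm0$ after time $\tau$:
\begin{equation}\label{HA}\tag{$\mathcal H_A$}
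Y_i=\bZ_{i,\bullet}\big(\bbeta+\bdelta\,1\{i>\tau\}\big)+\eps_i,\qquad i=1,\dots,n.
\end{equation}
Here $\bm M_{i,\bullet}$ is the $i$th row of a matrix $\bm M$, and $\bm M_I$ consists of the rows indexed by a set $I$. The sets $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, $0\le k\le n$, are called \emph{segments}, and $\max_I$ always ranges over segments. We write $\|\cdot\|$ for the Euclidean and operator norms and $[x]$ for the integer part.

\section{Spectral weak invariance principle}\label{sec:swip}
\subsection{Assumptions}
Let $\alpha(m)$ be the supremum of $|\prob(A\cap A')-\prob(A)\prob(A')|$ over all $k$, all events $A$ determined by the error vectors $[\bm\Theta_{i,\bullet},\eps_i]$ with $i\le k$, and all $A'$ determined by those with $i\ge k+m$.

\begin{assD}
The entries of $\bZ$ are bounded uniformly in $n$. For each $t\in(0,1)$, the matrix $n^{-1}\bZ_I^\top\bZ_I$ has a positive definite limit $\bDelta_t$ for $I=\{1,\dots,[nt]\}$ and a positive definite limit $\bDelta_{-t}$ for $I=\{[nt]+1,\dots,n\}$.
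\end{assD}

\begin{assE}
The error vectors form a sequence, not necessarily stationary, with zero mean and variance matrix $\sigma^2\bSigma$. Here $\sigma^2>0$ is unknown, while $\bSigma$ is known and positive definite with last diagonal entry $1$. Their moments of order $4+\omega$ are uniformly bounded and $\alpha(m)=O(m^{-1-\varpi})$, where $\omega,\varpi>0$ and $\omega\varpi>4$.
\end{assE}

\begin{assV}
The limit $\upsilon:=\lim_{n\to\infty}n^{-1}\var\|\bm\eps-\bm\Theta\bbeta\|^2$ exists and is positive.
\end{assV}

Apart from $\omega\varpi>4$, all of this is assumed by \citet{P2019} under the null. He also requires absolutely continuous errors, and that a certain Schur complement $\phi$, built from $\bbeta$ and $\bSigma^{-1/2}$, exist and be non-zero. Neither condition is needed here.

\subsection{SWIP}
With the ellipsoid $K:=\{\bv\in\mathbb R^{p+1}:\bv^\top\bSigma\bv=1\}$, put
\[
\lambda(I):=\lambda_{\min}\big(\bSigma^{-1}\bD_I^\top\bD_I\big)=\min_{\bv\in K}\|\bD_I\bv\|^2,
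\]
and let $\lambda_k:=\lambda(\{1,\dots,k\})$ and $\tl_k:=\lambda(\{k+1,\dots,n\})$. The true parameter determines a point $\bv_0\in K$ and \emph{standardized residuals} $e_i$ with $\E e_i^2=\sigma^2$:
\[
\gamma:=[-\bbeta^\top,1]\,\bSigma\,[-\bbeta^\top,1]^\top,\qquad
\bv_0:=\frac{[-\bbeta^\top,1]^\top}{\sqrt\gamma},\qquad
e_i:=\frac{\eps_i-\bm\Theta_{i,\bullet}\bbeta}{\sqrt\gamma}.
\]
Noise and signal on $I$ are measured by $\bN_I:=\bD_I^\top\bD_I-\E\bD_I^\top\bD_I$ and $g_I:=\lambda_{\min}(\bZ_I^\top\bZ_I)$.

\begin{lemma}[Residual bound]\label{lem:res}
Suppose \ref{M} and \ref{H0}, with centered errors of variance $\sigma^2\bSigma$. For every $I$ and every realization,
\[
0\le\sum_{i\in I}e_i^2-\lambda(I)\le C\min\Big\{\|\bN_I\|,\ \frac{\|\bN_I\|^2}{g_I}\Big\},
\]
where $C$ depends only on $\bbeta$ and $\bSigma$, and the second bound is omitted if $g_I=0$.
\end{lemma}

The first bound handles short segments and the second handles long ones.

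\begin{proposition}[SWIP]\label{prop:swip}
Suppose \ref{M}, \ref{H0}, and Assumptions $\mathcal D$ and $\mathcal E$. Then
\begin{equation}\label{eq:lin}
\E\max_I\Big|\lambda(I)-\sum_{i\in I}e_i^2\Big|=o(\sqrt n).
\end{equation}
If Assumption $\mathcal V$ holds as well, then the process
\[
\bm\Lambda_n(t):=\big(\lambda_{[nt]}-[nt]\sigma^2,\ \tl_{[nt]}-(n-[nt])\sigma^2\big),\qquad t\in[0,1],
\]
satisfies $n^{-1/2}\bm\Lambda_n\to(\sqrt\upsilon/\gamma)\,(\W,\W(1)-\W)$ weakly in $\mathsf D[0,1]^2$, where $\W$ is a standard Wiener process.
\end{proposition}

In the notation of \citet{P2019}, $1/\gamma=\phi^2/(1+\|\bm\alpha\|_2^2)$. Two slips in his statement are repaired above: the scale contains $\sqrt\upsilon$ rather than $\upsilon$, and $\tl_k$ is centered by $(n-k)\sigma^2$ and read at $k=[nt]$.

\section{Nuisance-parameter-free detection}\label{sec:tests}
The \emph{supremum-type} and \emph{integral-type} statistics of \citet{P2019} are
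\begin{align*}
\mathscr S_n&:=\max_{1\le k<n}\frac{|\lambda_k-\frac kn\lambda_n|}{\max_{1\le i<k}|\lambda_i-\frac ik\lambda_k|+\max_{k<i\le n}|\tl_i-\frac{n-i}{n-k}\tl_k|},\\
\mathscr T_n&:=\sum_{k=1}^{n-1}\frac{(\lambda_k-\frac kn\lambda_n)^2}{\sum_{i=1}^{k-1}(\lambda_i-\frac ik\lambda_k)^2+\sum_{i=k+1}^n(\tl_i-\frac{n-i}{n-k}\tl_k)^2},
\end{align*}
where $\max\emptyset=0$, $0/0=0$, and $x/0=\infty$ for $x>0$. For a continuous $f$ on $[0,1]$ with $f(0)=0$, write $\widetilde f:=f(1)-f$, $h_f(t,t):=0$, and
\[
h_f(s,t):=f(s)-\frac stf(t)\quad(s<t),\qquad
h_f(s,t):=\widetilde f(s)-\frac{1-s}{1-t}\widetilde f(t)\quad(s>t).
\]
The continuous analogues of the statistics are
\[
\mathscr S(f):=\sup_{t\in[0,1]}\frac{|f(t)-tf(1)|}{\sup_{s\le t}|h_f(s,t)|+\sup_{s\ge t}|h_f(s,t)|},\qquad
\mathscr T(f):=\int_0^1\frac{\{f(t)-tf(1)\}^2}{\int_0^1h_f(s,t)^2\,\mathrm ds}\,\mathrm dt .
\]

\begin{thm}[Under the null]\label{thm:null}
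Suppose \ref{M}, \ref{H0}, and Assumptions $\mathcal D$, $\mathcal E$, and $\mathcal V$. Then $(\mathscr S_n,\mathscr T_n)$ converges in distribution to $(\mathscr S(\W),\mathscr T(\W))$.
\end{thm}

This is the main theorem. The variational formula behind it also determines which changes are detected.

\begin{thm}[Under alternatives]\label{thm:alt}
Suppose \ref{M} and \ref{HA} with bounded $\bdelta$ and $\tau=[n\zeta]$, $\zeta\in(0,1)$, together with Assumptions $\mathcal D$ and $\mathcal E$.
\begin{enumerate}
\item[(i)] If $\sqrt n\|\bdelta\|^2\to\infty$, then $\mathscr S_n\to\infty$ and $\mathscr T_n\to\infty$ in probability.
\item[(ii)] Let Assumption $\mathcal V$ hold too. If $\sqrt n\|\bdelta\|^2\not\to\infty$, then neither statistic tends to infinity in probability. If $\sqrt n\|\bdelta\|^2\to0$, then the limit in Theorem~\ref{thm:null} persists.
\end{enumerate}
\end{thm}

\section{Sharpness of the assumptions}\label{sec:sharp}
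The summands in \eqref{eq:lin} are \emph{squares} of errors, so they have moments of order $r:=2+\omega/2$ only. The usual condition $\sum_m\alpha(m)^{1-2/r}<\infty$ then calls for
\begin{equation}\label{eq:exp}
(1+\varpi)\Big(1-\frac2r\Big)=\frac{\omega+\omega\varpi}{\omega+4}>1,
\end{equation}
which is $\omega\varpi>4$. Self-normalization does not remove this requirement.

\begin{proposition}[Counterexample]\label{prop:counter}
Let $\omega,\varpi>0$ and $\omega\varpi\le4$. There is a model satisfying \ref{M}, \ref{H0}, $\mathcal D$, $\mathcal V$, and all of $\mathcal E$ except $\omega\varpi>4$, in which $\mathscr S_n$ and $\mathscr T_n$ converge in probability to finite constants. Its errors are absolutely continuous and $\bSigma=\bm I_2$, so that $\phi=1$. In contrast, $\mathscr S(\W)$ and $\mathscr T(\W)$ have unbounded support.
\end{proposition}

Any pair with $2<\omega\varpi\le4$ therefore contradicts Theorem~4.1 of \citet{P2019} as printed.

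\begin{remark}\label{rem:C}
Theorem~4.2 of \citet{P2019} asserts consistency when $\bdelta\to\bm0$ and $\sqrt n(\eta\kappa-\bm\varphi^\top\bm\varphi)\to\infty$, where
\[
\begin{bmatrix}\bm A(\bdelta)&\bm\varphi\\ \bm\varphi^\top&\kappa\end{bmatrix}
:=\bSigma^{-1/2}\Big\{[\bm I_p,\bbeta]^\top\bDelta_\zeta[\bm I_p,\bbeta]+[\bm I_p,\bbeta+\bdelta]^\top\bDelta_{-\zeta}[\bm I_p,\bbeta+\bdelta]\Big\}\bSigma^{-1/2}
\]
and $\eta:=\lambda_{\min}(\bm A(\bm0))$. If $\bm\Theta_{i,\bullet}$ and $\eps_i$ are uncorrelated, this condition implies $\sqrt n\|\bdelta\|^2\to\infty$, so Theorem~\ref{thm:alt}(i) applies. If they are correlated, it can hold while $\sqrt n\|\bdelta\|^2\to0$, and consistency then fails by Theorem~\ref{thm:alt}(ii).
\end{remark}

\section{Conclusions}
Under the null, the smallest eigenvalues are uniformly within $o_\prob(\sqrt n)$ of sums of squared residuals. The tests are therefore asymptotically self-normalized CUSUM tests for a single scalar sequence, and no theory of total least squares is needed to calibrate them. The fact that this sequence consists of squares accounts for both the threshold $\omega\varpi>4$ and the detection rate $n^{-1/4}$. The changepoint estimator of \citet{P2019} and the power of the tests for $\omega\varpi\le4$ have not been treated.

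\appendix
\section{Proofs}\label{app}
Positive constants $c,C$ may change between occurrences and do not depend on $n$, $I$, or the small number $\epsilon$. We quote two classical results, in which $r>2$ and $\|\cdot\|_r$ is the $L^r$ norm.
\begin{itemize}
\item \citet{D1968}. If $U$ is a function of the errors up to time $k$ and $V$ a function of those from time $k+m$ on, then $|\cov(U,V)|\le12\,\alpha(m)^{1-2/r}\|U\|_r\|V\|_r$.
\item \citet[Corollary~1]{H1984}. Let $x_1,x_2,\dots$ be centered real random variables with $\sup_i\|x_i\|_r<\infty$, whose strong mixing coefficients satisfy $\sum_m\alpha(m)^{1-2/r}<\infty$. If $n^{-1}\var\sum_{i\le n}x_i\to\varsigma^2\in(0,\infty)$, then $n^{-1/2}\sum_{i\le[nt]}x_i\to\varsigma\W(t)$ weakly in $\mathsf D[0,1]$.
\end{itemize}
We take $r=2+\omega/2$. Under Assumption $\mathcal E$ the series converges by \eqref{eq:exp}.

Under either hypothesis, $\E\bD_I^\top\bD_I=(\E\bD_I)^\top(\E\bD_I)+|I|\sigma^2\bSigma$, and so
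\begin{equation}\label{eq:var}
\|\bD_I\bv\|^2=|I|\sigma^2+\|(\E\bD_I)\bv\|^2+\bv^\top\bN_I\bv,\qquad\bv\in K.
\end{equation}
Given $\bv\in K$, let $b$ be its last coordinate and $\bw:=[\bm I_p,\bbeta]\bv$. Then $\bv=[\bw^\top,0]^\top+b\sqrt\gamma\,\bv_0$, and $\bv$, $\bw$, $b$ are bounded on $K$.

\subsection{The main theorem}\label{app:null}
\begin{proof}[Proof of Lemma~\ref{lem:res}]
The left inequality holds because $\|\bD_I\bv_0\|^2=\sum_{i\in I}e_i^2$. Put $\bm F:=\bN_I-(\bv_0^\top\bN_I\bv_0)\bSigma$. For $\bv\in K$, the vector $\bm u:=b\sqrt\gamma\,\bv_0$ satisfies $\bm u^\top\bm F\bm u=0$ and $\|\bv-\bm u\|=\|\bw\|$. Since $(\E\bD_I)\bv=\bZ_I\bw$, identity \eqref{eq:var} gives
\begin{equation}\label{eq:key}
\|\bD_I\bv\|^2-\|\bD_I\bv_0\|^2=\|\bZ_I\bw\|^2+(\bv-\bm u)^\top\bm F(\bv+\bm u)\ge g_I\|\bw\|^2-C\|\bN_I\|\,\|\bw\|.
\end{equation}
The right side is at least $-C\|\bN_I\|$ because $\bw$ is bounded, and at least $-C\|\bN_I\|^2/g_I$ by completing the square. Minimize over $\bv$.
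\end{proof}

\begin{lemma}\label{lem:max}
Under Assumption $\mathcal E$, take $m$ consecutive error vectors and let $x_i$ be a centered function of the $i$th one, with $\|x_i\|_r\le1$. Then $S_k:=x_1+\dots+x_k$ satisfies $\E\max_{k\le m}S_k^2\le Cm$.
\end{lemma}

\begin{proof}
Let $M_k:=\max(0,S_1,\dots,S_k)$ and $y_k:=M_k-M_{k-1}$. Then $0\le y_k\le|x_k|$, and $M_k=S_k$ whenever $y_k>0$. Hence
\[
M_m^2\le2\sum_ky_kS_k=2M_mS_m-2\sum_{k<l}y_kx_l\le\tfrac12M_m^2+2S_m^2-2\sum_{k<l}y_kx_l .
\]
By Davydov's inequality, $\E S_m^2\le Cm$ and $\sum_{k<l}|\E y_kx_l|\le Cm$. Thus $\E M_m^2\le Cm$. Repeat the argument for $-x_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swip}]
The entries of $\bN_{\{i\}}$ are centered and bounded in $L^r$. Apply Lemma~\ref{lem:max} to each entry, on the first $m$ and on the last $m$ rows. A sum over a final segment is a difference of two partial sums, so
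\begin{equation}\label{eq:N}
\E\max_{|I|\le m}\|\bN_I\|^2\le Cm,\qquad m\le n .
\end{equation}
Fix $\epsilon\in(0,1)$. Since $g_I$ increases with $I$, Assumption $\mathcal D$ provides $c_\epsilon>0$ such that $g_I\ge c_\epsilon n$ for all segments with $|I|>\epsilon n$, once $n$ is large. Use the second bound of Lemma~\ref{lem:res} for these segments and the first for the others:
\[
\E\max_I\Big|\lambda(I)-\sum_{i\in I}e_i^2\Big|\le C\sqrt{\epsilon n}+C/c_\epsilon .
\]
As $\epsilon$ is arbitrary, \eqref{eq:lin} follows. Therefore $n^{-1/2}\bm\Lambda_n=(f_n,f_n(1)-f_n)+o_\prob(1)$ uniformly, where $f_n(t):=n^{-1/2}\sum_{i\le[nt]}(e_i^2-\sigma^2)$. Herrndorf's theorem gives $f_n\to(\sqrt\upsilon/\gamma)\W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
By Proposition~\ref{prop:swip}, it suffices to prove the following claim and take $f=\W$.
\begin{quote}
$(*)$ Let $a_n>0$ and $\bm\Lambda_n/a_n\to(f,\widetilde f)$ weakly, where almost surely $f$ is continuous, vanishes at $0$, and is affine on no interval. Then $(\mathscr S_n,\mathscr T_n)\to(\mathscr S(f),\mathscr T(f))$ in distribution.
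\end{quote}
The centering and the scale cancel in the statistics, so they can be computed from $\bm\Lambda_n/a_n$. By Skorokhod's representation we may assume uniform convergence almost surely. The $k$th difference in the numerators is then $h_f(k/n,1)+o(1)$, and the $(i,k)$th difference in the denominators is $h_f(i/n,k/n)+o(1)$. Both errors are uniform, because all the weights lie in $[0,1]$.

The function $h_f$ vanishes on the diagonal and is continuous on $[0,1]^2$; at $(0,0)$ and $(1,1)$ this follows from $f(0)=\widetilde f(1)=0$. Hence the maxima and the Riemann sums over $i$ differ by $o(1)$, uniformly in $k$, from the denominators of $\mathscr S(f)$ and $\mathscr T(f)$ at $t=k/n$. These denominators are continuous in $t\in[0,1]$. They never vanish, since $h_f(\cdot,t)\equiv0$ would make $f$ affine on $[0,t]$ and on $[t,1]$. So they are bounded away from zero and the ratios converge uniformly. Taking the maximum and the Riemann sum over $k$ proves $(*)$.
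\end{proof}

\subsection{Alternatives and sharpness}
\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Put $d_n:=n\|\bdelta\|^2$. As $\bdelta$ is bounded, \eqref{eq:N} remains valid.

(i) Let $\ell(I):=\min_{\bv\in K}\|(\E\bD_I)\bv\|^2$. By \eqref{eq:var} and \eqref{eq:N},
\[
\max_I\big|\lambda(I)-|I|\sigma^2-\ell(I)\big|=O_\prob(\sqrt n)=o_\prob(d_n).
\]
The choice $\bv=\bv_0$ gives $\ell(\{1,\dots,i\})=0$ for $i\le\tau$. Choosing $\bv$ proportional to $[-(\bbeta+\bdelta)^\top,1]^\top$ gives $\ell(\{i+1,\dots,n\})\le C(\tau-i)_+\|\bdelta\|^2$. For large $n$ and all $\bv\in K$, Assumption $\mathcal D$ yields
\[
\|(\E\bD)\bv\|^2\ge cn\big(\|\bw\|^2+\|\bw+b\bdelta\|^2\big)\ge\tfrac13cn\big(\|\bw\|^2+b^2\|\bdelta\|^2\big).
\]
Since $\bdelta$ is bounded and $\|\bw\|^2+b^2$ is bounded away from zero on $K$, we get $\ell(\{1,\dots,n\})\ge cd_n$.

Fix $\epsilon\in(0,\zeta/2)$. With probability tending to one, for all $k\in[\tau-\epsilon n,\tau]$, we thus have $|\lambda_k-\frac kn\lambda_n|\ge cd_n$, while every difference in the $k$th denominator has modulus at most $C\epsilon d_n$. Then $\mathscr S_n\ge c/(C\epsilon)$ and $\mathscr T_n\ge\epsilon n\cdot c^2/(nC^2\epsilon^2)=c^2/(C^2\epsilon)$. Let $\epsilon\to0$.

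(ii) Work along a subsequence on which $d_n=O(\sqrt n)$. With $z_i:=\bZ_{i,\bullet}\bdelta\,1\{i>\tau\}$, the term $\|\bZ_I\bw\|^2$ in \eqref{eq:key} becomes
\[
\|\bZ_I\bw+b\bm z_I\|^2-\|\bm z_I\|^2/\gamma\ge\tfrac12\|\bZ_I\bw\|^2-Cd_n .
\]
Also $\|\bD_I\bv_0\|^2=\sum_{i\in I}(e_i+z_i/\sqrt\gamma)^2$, and the cross term is uniformly $O_\prob(\sqrt{d_n})$ by Lemma~\ref{lem:max}. The proof of \eqref{eq:lin} now gives
\begin{equation}\label{eq:linalt}
\max_I\Big|\lambda(I)-\sum_{i\in I}e_i^2\Big|\le Cd_n+o_\prob(\sqrt n).
\end{equation}
If $d_n=o(\sqrt n)$, the null limit follows as before.

In general, $P_n:=n^{-1/2}\max_k|\lambda_k-\frac kn\lambda_n|$ is tight by \eqref{eq:linalt}. Let $Q_n$ be $1/n$ times the square root of the smallest denominator in $\mathscr T_n$, and let $Q_n'$ be the same quantity with $\sum_{i\in I}e_i^2$ in place of $\lambda(I)$. By \eqref{eq:linalt} and the triangle inequality, $Q_n\ge Q_n'-C-o_\prob(1)$. As in $(*)$, $Q_n'$ converges in law to $(\sqrt\upsilon/\gamma)\min_t\{\int_0^1h_\W(s,t)^2\,\mathrm ds\}^{1/2}$. This limit has unbounded support, because $\W$ is uniformly close to any given multiple of $t^2$ with positive probability. Hence $\liminf\prob(Q_n\ge1)>0$. On $\{Q_n\ge1\}$ we have $\mathscr S_n\le P_n$ and $\mathscr T_n\le P_n^2$, which excludes divergence.
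\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{Construction.} Take $p=1$, $\beta=0$, $Z_i=1$, $\sigma=1$, and $\bSigma=\bm I_2$, so that $e_i=\eps_i$ and $g_I=|I|$. Split $\mathbb N$ into consecutive blocks $B_j$ of lengths $L_j:=\lceil j^{1/\varpi}\rceil$ and put $q_j:=1/(2jL_j)$. Take mutually independent Bernoulli variables $\chi_j$ with means $q_j$, symmetric signs $s_i$, variables $U_i$ uniform on $[-1,1]$, and $\Theta_i$ uniform on $[-\sqrt3,\sqrt3]$. Define
\[
\eps_i:=s_i\big\{1+\sqrt j\,(\chi_j-q_j)+4^{-i}U_i\big\}^{1/2},\qquad i\in B_j .
\]
The expression in braces is at least $1/4$. The vectors $[\Theta_i,\eps_i]$ are absolutely continuous and centered, with variance $\bm I_2$.

\emph{Assumptions.} The moments $\E|\eps_i|^{4+\omega}\le C(1+j^{1+\omega/4}q_j)\le C(1+j^{\omega/4-1/\varpi})$ are bounded, since $\omega\varpi\le4$. The errors up to time $k$ are independent of those from time $k+m$ on, unless $k$ and $k+m$ lie in one block $B_j$. In that case they are conditionally independent given $\chi_j$, and $m<j^{1/\varpi}\le L_j$. Then $|\prob(A\cap A')-\prob(A)\prob(A')|\le q_j\le m^{-1-\varpi}$, as required. Finally,
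\[
\var\sum_{i\le n}\eps_i^2=\sum_jjq_j(1-q_j)\,\big|B_j\cap[1,n]\big|^2+O(1).
\]
A complete block contributes $(1-q_j)L_j/2$, and the incomplete one at most $L_j/2=o(n)$. Thus $\upsilon=1/2$.

\emph{Limits.} The numbers $\mu_i:=\sqrt j\,q_j$, $i\in B_j$, are non-increasing and sum to $1/(2\sqrt j)$ over $B_j$. Hence $\sum_{i\le k}\mu_i\sim c_0k^\rho$ with $c_0>0$ and $\rho:=\varpi/(2+2\varpi)\in(0,1/2)$.

Since $\sum_jq_j<\infty$, almost surely only finitely many $\chi_j$ equal $1$. Condition on such a sequence $(\chi_j)$. Uniformly over non-empty segments,
\[
\sum_{i\in I}(\eps_i^2-1)=-\sum_{i\in I}\mu_i+O(1)=O\big(\sqrt{|I|}\big).
\]
The other entries of $\bN_I$ are $\sum_{i\in I}(2\Theta_i+\Theta_i^2-1)$ and $\sum_{i\in I}(1+\Theta_i)\eps_i$. Their terms are conditionally independent, centered, and uniformly bounded. Hoeffding's inequality and a union bound over the at most $2n$ non-empty segments give $\max_{I\ne\emptyset}\|\bN_I\|^2/|I|=O_\prob(\log n)$. Lemma~\ref{lem:res} holds for every realization, so
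\[
\lambda(I)-|I|=-\sum_{i\in I}\mu_i+O_\prob(\log n)\quad\text{uniformly in }I .
\]
Thus $\bm\Lambda_n/(c_0n^\rho)\to(f,\widetilde f)$ with $f(t)=-t^\rho$, uniformly in probability, conditionally and hence also unconditionally. By $(*)$, the statistics converge to the finite constants $\mathscr S(f)$ and $\mathscr T(f)$.

\emph{The Wiener limits.} For every small $\epsilon>0$, the path $\W$ stays within $\epsilon$ of $\min(t,1-t)$ with positive probability. On this event, $|\W(t)-t\W(1)|\ge1/4$ and $\sup_s|h_\W(s,t)|\le C\epsilon$ whenever $|t-1/2|\le\epsilon$. Both $\mathscr S(\W)$ and $\mathscr T(\W)$ are then at least $c/\epsilon$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:C}]
In the uncorrelated case $\bSigma$ is block diagonal, and $\bm A(\bdelta)=\bm A$ is positive definite and free of $\bdelta$. The Schur complement $\kappa-\bm\varphi^\top\bm A^{-1}\bm\varphi$ is the minimum of the quadratic form of the matrix in the remark over vectors with last coordinate $1$. Evaluating the form at $\bSigma^{1/2}[-\bbeta^\top,1]^\top$ gives
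\[
\eta\kappa-\bm\varphi^\top\bm\varphi\le\eta\big(\kappa-\bm\varphi^\top\bm A^{-1}\bm\varphi\big)\le\eta\,\bdelta^\top\bDelta_{-\zeta}\bdelta\le C\|\bdelta\|^2 .
\]
For the correlated case take $p=1$, $\beta=0$, $Z_i=1$, and independent Gaussian error vectors with
\[
\bSigma=\begin{bmatrix}1&-4/5\\-4/5&1\end{bmatrix},\qquad
\bSigma^{-1/2}=\frac{\sqrt5}3\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
Up to the common factor $5/9$, we have $\eta=4$, $\kappa=\zeta+(1-\zeta)(1+2\delta)^2$, and $\varphi=2\zeta+(1-\zeta)(2+\delta)(1+2\delta)$. Therefore $\eta\kappa-\varphi^2=-\frac{100}{81}(1-\zeta)\delta+O(\delta^2)$. For $\delta=-n^{-1/3}$ this gives $\sqrt n(\eta\kappa-\varphi^2)\to\infty$, although $\sqrt n\,\delta^2\to0$.
\end{proof}

\end{document}
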